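\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Learning in Quantum Common-Interest Games:\\
A Short Proof of Convergence to Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quantum common-interest game, two players choose density matrices and share
one bilinear utility. Lin, Piliouras, Sim and Varvitsiotis proposed
non-commutative replicator dynamics and linear multiplicative weights updates for
these games. They proved that under either rule the utility rises strictly away
from fixed points, and that the limit points of each trajectory form a compact,
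connected set of fixed points of equal utility. We give a short, self-contained
proof of this theorem for every initial condition and every step-size, including
the infinite one. A one-line calculation shows that the gain in utility controls
the squared distance travelled, and a single argument then covers both continuous
and discrete time. We also give direct proofs of the accompanying results that
relate Nash equilibria to fixed points and to the KKT points of the Best Separable
State problem.
\end{abstract}

\section{Introduction}

A basic question about learning in games is where repeated play leads when each
agent follows a simple local rule. When all agents share one utility, the natural
first step is to show that the rule increases this utility, and the second is to
deduce that play comes to rest. For classical games, both steps are well understood
for the replicator dynamics and the linear multiplicative weights
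update~\cite{HS,LA,PPP}.

Lin, Piliouras, Sim and Varvitsiotis~\cite{LPSV} took up this question for
\emph{quantum common-interest games} (CIGs). Here Alice and Bob select density
matrices $\rho\in D(\A)$ and $\sigma\in D(\B)$, and each is paid
$\Tr(R(\rho\otimes\sigma))$ for a fixed positive definite matrix $R$. Together they
face the Best Separable State problem
\begin{equation}\tag{BSS}\label{BSS}
  \max\{\Tr(R(\rho\otimes\sigma)):\ \rho\in D(\A),\ \sigma\in D(\B)\}.
\end{equation}
The main convergence theorem of that paper~\cite[Theorem~5.6]{LPSV} concerns a flow,
\ref{QREP}, and an alternating update, \ref{MMWU}. For both, it says that the
utility is a strict Lyapunov function and that every limit set is a compact,
connected set of fixed points on which the utility is constant.

The original proof, which is the only one we know of, consists of four arguments.
The flow is identified as a gradient flow for a Riemannian metric on density
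matrices. The update is treated by a Cauchy--Schwarz inequality for fourth roots of
the state, whose equality case is analyzed with a pseudoinverse. Finally, two
limit-set theorems in the style of Losert and Akin~\cite{LA} are proved, one for
continuous time and one for discrete time.

\paragraph{Contributions.}
We replace these four arguments with one estimate: \emph{the utility gained in a
unit of time is at least a constant times the squared distance travelled}. The
estimate holds because the eigenvalues of a density matrix lie in $[0,1]$. It makes
strictness automatic, so no equality case arises. It also forces successive arcs of
a trajectory to shrink, which gives the limit-set statement for both dynamics at
once.

Section~\ref{sec:background} reviews related work and fixes notation.
Section~\ref{sec:games} describes Nash equilibria by two matrix inequalities.
Section~\ref{sec:dynamics} proves the main theorem (Theorem~\ref{thm:main}) and its
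companion on Nash equilibria and fixed points (Theorem~\ref{thm:nash}). The only
result used in the proof of the main theorem is Lemma~\ref{lem:key}.

\section{Background and Related Work}\label{sec:background}

\subsection{Learning dynamics in classical games}

Under the classical replicator dynamics, a common utility grows at a rate given by
the variance of the payoffs. This is a form of Fisher's fundamental theorem of
natural selection; see~\cite{HS}. Monotonicity in discrete time follows from the
Baum--Eagon inequality~\cite{BE}. Limit sets were studied by Losert and
Akin~\cite{LA}, and convergence of the linear multiplicative weights update by
Palaiopanos, Panageas and Piliouras~\cite{PPP}.

We borrow three standard ideas. Bounding the squared step by the progress in the
objective is the \emph{sufficient decrease} method of nonconvex optimization; see,
e.g.,~\cite{BST}. The connectedness of the limit set of a bounded sequence with
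vanishing steps goes back to Ostrowski~\cite{Ost}. Joining iterates into a curve is
customary in stochastic approximation~\cite{Ben}. The little that we need of each
idea is proved below.

\subsection{Learning dynamics in quantum games}

Exponential matrix multiplicative weights and their continuous-time counterparts
have been analyzed in zero-sum quantum games~\cite{JW,JPS} and in general quantum
games~\cite{LMB}. Recent work develops other algorithms for quantum games~\cite{HM}
and for the BSS problem~\cite{AHR}. The linear dynamics considered here, and the
statements of our three theorems, are due to~\cite{LPSV}; our contribution is the
proof.

The quantity that we estimate in Lemma~\ref{lem:key} is the slack in the
Cauchy--Schwarz step of~\cite{LPSV}. It is also the quadratic form of a quantum
$\chi^2$-divergence of Temme, Kastoryano, Ruskai, Wolf and Verstraete, who bound it
from below by a squared trace norm~\cite[Lemma~5]{TKRWV}. Our lemma is the weaker
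Frobenius-norm version of their bound, which can be checked entry by entry.

\subsection{Quantum preliminaries}

Let $\A$ and $\B$ be finite-dimensional complex Hilbert spaces. We write $D(\A)$ for
the set of density matrices on $\A$, that is, the positive semidefinite matrices of
trace one. Hermitian matrices carry the inner product $\ip{A}{B}=\Tr(AB)$ and the
Frobenius norm $\norm{A}^2=\sum_{i,j}|A_{ij}|^2$. For pairs we put
$\norm{(A,B)}^2=\norm{A}^2+\norm{B}^2$. The set $K=D(\A)\times D(\B)$ of strategy
profiles is compact and convex, and the map $\rho\mapsto\rho^{1/2}$ is continuous on
the positive semidefinite matrices.

\section{Quantum Common-Interest Games and the BSS Problem}\label{sec:games}

Fix a game operator $R\succ0$ on $\A\otimes\B$, and let $r>0$ be its least
eigenvalue. As in~\cite{LPSV}, we relabel Bob's strategies by transposition, both in
the game and in \ref{BSS}. The utility then reads
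\[
  u(\rho,\sigma)=\Tr(R(\rho\otimes\sigma^\top))
  =\ip{\rho}{\Phi(\sigma)}=\ip{\sigma}{\Phi^\dagger(\rho)},
\]
where $\Phi(\sigma)=\Tr_\B(R(I\otimes\sigma^\top))$ and $\Phi^\dagger$ is the adjoint
of $\Phi$. On $K$ we have $u\ge r$. Testing against rank-one strategies shows that
$\Phi(\sigma)\succeq rI$ and $\Phi^\dagger(\rho)\succeq rI$ there.

A profile $(\rho,\sigma)\in K$ is a \emph{Nash equilibrium} if neither player can
increase $u$ alone, and it is \emph{interior} if $\rho,\sigma\succ0$. It is a
\emph{KKT point} of \ref{BSS} if there are real numbers $\lambda,\mu$ for which
$\Phi(\sigma)-\lambda I$ and $\Phi^\dagger(\rho)-\mu I$ are negative semidefinite
and orthogonal to $\rho$ and $\sigma$, respectively.

\begin{theorem}[{\cite[Theorem~3.1]{LPSV}}]\label{thm:kkt}
A profile $(\rho,\sigma)\in K$ is a Nash equilibrium if and only if it is a KKT
point of \ref{BSS}. Both conditions are equivalent to
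\begin{equation}\label{eq:nash}
  \Phi(\sigma)-u(\rho,\sigma)I\preceq0
  \quad\text{and}\quad
  \Phi^\dagger(\rho)-u(\rho,\sigma)I\preceq0 .
\end{equation}
\end{theorem}

\begin{proof}
By deviating to $\rho'$, Alice gains $\ip{\rho'}{\Phi(\sigma)-u(\rho,\sigma)I}$.
This is nonpositive for all $\rho'\in D(\A)$ exactly when the first inequality
holds, and likewise for Bob. In the KKT conditions, orthogonality says precisely
that $\lambda=\mu=u(\rho,\sigma)$, and what remains is~\eqref{eq:nash}.
\end{proof}

\section{The Linear Quantum Replicator Dynamics and Their Discretization}
\label{sec:dynamics}

For a density matrix $\rho$ and a Hermitian matrix $H$ of the same size, set
\[
  V(\rho,H)=\rho^{1/2}\bigl(H-\ip{\rho}{H}I\bigr)\rho^{1/2}.
\]
The \emph{linear quantum replicator dynamics} of~\cite{LPSV} are
\begin{equation}\tag{lin-QREP}\label{QREP}
  \dot\rho=V(\rho,\Phi(\sigma)),\qquad \dot\sigma=V(\sigma,\Phi^\dagger(\rho)).
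\end{equation}
A trajectory is a solution $z=(\rho,\sigma):[0,\infty)\to K$. Exactly one starts at
each point of $K$; we verify this in Appendix~\ref{app}, although the proofs below
do not use it.

The \emph{linear matrix multiplicative weights update} with step-size
$\eta\in(0,+\infty]$ is
\begin{equation}\tag{lin-MMWU}\label{MMWU}
  \rho^+=\frac{\rho^{1/2}\bigl(\eta^{-1}I+\Phi(\sigma)\bigr)\rho^{1/2}}
              {\eta^{-1}+u(\rho,\sigma)},\qquad
  \sigma^+=\frac{\sigma^{1/2}\bigl(\eta^{-1}I+\Phi^\dagger(\rho^+)\bigr)\sigma^{1/2}}
                {\eta^{-1}+u(\rho^+,\sigma)}.
\end{equation}
For $\eta=+\infty$ we read $\eta^{-1}=0$, which gives the Matrix Baum--Eagon update.
Each numerator is positive semidefinite, and its trace is the denominator, which is
at least $r$. Hence $z\mapsto z^+=(\rho^+,\sigma^+)$ is a continuous map from $K$ to
$K$. A trajectory is a sequence in $K$ with $z(k+1)=z(k)^+$.

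To discuss the two dynamics together, let $F(z)$ denote the right-hand side of
\ref{QREP} in continuous time, and the displacement $z^+-z$ in discrete time. In
either case $F$ is continuous on $K$, and its zeros are the \emph{fixed points}.

\subsection{General properties of the dynamics}

Subtracting the current strategies from \ref{MMWU} gives
\begin{equation}\label{eq:euler}
  \rho^+-\rho=\frac{V(\rho,\Phi(\sigma))}{\eta^{-1}+u(\rho,\sigma)},\qquad
  \sigma^+-\sigma=\frac{V(\sigma,\Phi^\dagger(\rho^+))}{\eta^{-1}+u(\rho^+,\sigma)}.
\end{equation}
So under both dynamics a player moves in the direction $V$, and both have the same
fixed points, namely the profiles with $V(\rho,\Phi(\sigma))=0$ and
$V(\sigma,\Phi^\dagger(\rho))=0$. The next lemma is all that we need to know
about~$V$.

\begin{lemma}\label{lem:key}
The matrix $V=V(\rho,H)$ satisfies $\Tr V=0$ and $\ip{V}{H}\ge\norm{V}^2$.
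\end{lemma}

\begin{proof}
Put $X=H-\ip{\rho}{H}I$, so that $\Tr V=\ip{\rho}{X}=0$. In an orthonormal
eigenbasis of $\rho$, with eigenvalues $p_i\in[0,1]$, we have
$V_{ij}=\sqrt{p_ip_j}\,X_{ij}$. Therefore
\[
  \ip{V}{H}=\ip{V}{X}=\sum_{i,j}\sqrt{p_ip_j}\,|X_{ij}|^2
  \ \ge\ \sum_{i,j}p_ip_j\,|X_{ij}|^2=\norm{V}^2. \qedhere
\]
\end{proof}

\subsection{Learning in quantum CIGs}

The vanishing of the trace is already enough to relate Nash equilibria to fixed
points.

\begin{theorem}[{\cite[Theorem~5.5]{LPSV}}]\label{thm:nash}
For \ref{QREP}, and for \ref{MMWU} with any $\eta\in(0,+\infty]$, every Nash
equilibrium is a fixed point, and every interior fixed point is a Nash equilibrium.
\end{theorem}

\begin{proof}
At a Nash equilibrium, \eqref{eq:nash} makes $V(\rho,\Phi(\sigma))$ and
$V(\sigma,\Phi^\dagger(\rho))$ negative semidefinite. Being traceless, they vanish.
Conversely, if they vanish and $\rho,\sigma$ are invertible, then both matrices
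in~\eqref{eq:nash} are zero.
\end{proof}

We now turn to the main theorem. An \emph{$\omega$-limit point} of a trajectory is a
limit of $z(t_j)$ along a sequence of times $t_j\to\infty$.

\begin{theorem}[{\cite[Theorem~5.6]{LPSV}}]\label{thm:main}
In a quantum CIG, consider any trajectory of \ref{QREP}, or of \ref{MMWU} with a
fixed step-size $\eta\in(0,+\infty]$.
\begin{enumerate}
\item The utility increases strictly whenever the current profile is not a fixed
point. More precisely,
\begin{equation}\label{eq:gain}
  \frac{d}{dt}u(z)\ge\norm{F(z)}^2\ \text{ for \ref{QREP}},\qquad
  u(z^+)-u(z)\ge r\norm{F(z)}^2\ \text{ for \ref{MMWU}}.
\end{equation}
\item The $\omega$-limit points form a nonempty, compact, connected set. Each of
them is a fixed point, and $u$ takes the same value at all of them.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Property (1).} Under \ref{QREP}, the product rule and Lemma~\ref{lem:key}
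give
\[
  \frac{d}{dt}u(z)=\ip{\dot\rho}{\Phi(\sigma)}+\ip{\dot\sigma}{\Phi^\dagger(\rho)}
  \ge\norm{\dot\rho}^2+\norm{\dot\sigma}^2 .
\]
Under \ref{MMWU}, equation~\eqref{eq:euler} says that
$V(\rho,\Phi(\sigma))=a(\rho^+-\rho)$ for some $a\ge r$, so the lemma gives
\[
  u(\rho^+,\sigma)-u(\rho,\sigma)=\ip{\rho^+-\rho}{\Phi(\sigma)}
  \ge r\norm{\rho^+-\rho}^2 .
\]
In the same way, $u(\rho^+,\sigma^+)-u(\rho^+,\sigma)\ge r\norm{\sigma^+-\sigma}^2$.
Adding the two proves~\eqref{eq:gain}.

\medskip\noindent
\textbf{Property (2).} In discrete time, join consecutive iterates by line segments.
In both cases we then have a continuous curve $z:[0,\infty)\to K$. Its velocity for
$k<t<k+1$ is $F(z(t))$ under \ref{QREP} and $F(z(k))$ under \ref{MMWU}. Let
$\ell_k=\int_k^{k+1}\norm{\dot z}\,dt$ be the length of its $k$-th arc, and put
$c=\min\{1,r\}$. By Jensen's inequality and~\eqref{eq:gain},
\[
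  c\,\ell_k^2\ \le\ c\int_k^{k+1}\norm{\dot z}^2\,dt\ \le\ u(z(k+1))-u(z(k)).
\]
The sequence $u(z(k))$ is thus nondecreasing, and it is bounded, so it has a limit
$u^*$. Hence $\ell_k\to0$. In particular, the curve $z(t)$ and the sequence $z(k)$
have the same set $\Omega$ of $\omega$-limit points.

Let $\omega=\lim_j z(k_j)$ be any point of $\Omega$. Then $u(\omega)=u^*$. The arcs
$z([k_j,k_j+1])$ shrink to $\omega$, so by continuity of $F$ the velocity on them
tends uniformly to $F(\omega)$. Consequently
\[
  \norm{F(\omega)}=\lim_j\ell_{k_j}=0,
\]
and $\omega$ is a fixed point.

Finally, $\Omega=\bigcap_{T\ge0}\overline{z([T,\infty))}$ is a decreasing
intersection of nonempty, compact, connected sets. It is therefore nonempty, compact
and connected.\footnote{This is a textbook fact. For connectedness: if two disjoint
open sets covered the intersection and both met it, then by compactness they would
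cover one of the nested sets, and would disconnect it.}
\end{proof}

\paragraph{Discussion of the proof.}
The proof of Theorem~\ref{thm:main} inverts no matrix, so singular states are
treated exactly like interior ones. By comparison, the metric used in~\cite{LPSV}
involves $\rho^{-1/2}$. The proof also follows a single trajectory and asks only
that $F$ be continuous. The usual invariance argument, as
in~\cite[Theorem~C.1]{LPSV}, restarts the flow at a limit point and relies on
continuous dependence on initial conditions. That dependence needs its own
justification here, since the matrix square root is not Lipschitz near singular
states.

Summing~\eqref{eq:gain} gives a rate as well: for every step-size, the first $N$
rounds of \ref{MMWU} satisfy
\[
  \min_{0\le k<N}\norm{z(k+1)-z(k)}^2\le\frac{\lambda_{\max}(R)-r}{rN}.
\]
This does not bound the distance to a Nash equilibrium. As observed in~\cite{LPSV},
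every pair of rank-one states is a fixed point.

\section{Conclusion}

The convergence theorem of~\cite{LPSV} follows, in continuous and discrete time
alike, from the inequality $\sqrt{p_ip_j}\ge p_ip_j$ for the eigenvalues of a
density matrix. The argument shows that the arc lengths of a trajectory are
square-summable. It does not decide whether every trajectory converges to a single
point, or whether interior trajectories of \ref{QREP} approach Nash equilibria, as
the experiments in~\cite{LPSV} suggest.

\appendix
\section{Existence and Uniqueness of lin-QREP Trajectories}\label{app}

Fix $(\rho_0,\sigma_0)\in K$. Let $E$ be the affine space of pairs of trace-one
Hermitian matrices supported on the ranges of $\rho_0$ and $\sigma_0$, respectively.
Let $U\subseteq K$ be the open subset of $E$ on which both matrices are positive
definite on those ranges. On $U$ the vector field of \ref{QREP} is smooth. It is
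also parallel to $E$, because its components are traceless and supported on the same
ranges.

Put $C=\lambda_{\max}(R)$. On $K$ we have
$-CI\preceq\Phi(\sigma)-u(\rho,\sigma)I\preceq CI$, so every solution in $K$ satisfies
$-C\rho\preceq\dot\rho\preceq C\rho$. If it starts at $(\rho_0,\sigma_0)$, then
integrating gives
\[
  e^{-Ct}\rho_0\preceq\rho(t)\preceq e^{Ct}\rho_0,
\]
and likewise for $\sigma$. On bounded time intervals, such a solution therefore stays
in a compact subset of $U$. The Picard--Lindel\"of theorem on $U$ now shows that
there is exactly one solution, and that it extends to all $t\ge0$.

\end{document}
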